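# On Economic Equilibrium Problems with Countably Many Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract** Naniewicz proved an existence theorem for finitely many, possibly satiable, consumers in a reflexive Banach space, in which demand equals a fraction $r\in(0,1]$ of supply. We keep his hypotheses, with the total budget equivalent to the norm, and admit countably many consumers. For the positive cone of $L^p(\mu)$, with $1<p<\infty$ and $\mu$ σ-finite, the theorem remains true if and only if $\mu$ is purely atomic. Otherwise there is an economy with one satiable consumer whose market residual is bounded away from zero. In every reflexive space the theorem remains true if nobody is satiable, and an equilibrium with dividends exists even with satiation. For suitable cones in $\mathbb R\times\ell^p$, one satiable consumer with an arbitrarily small share of the budget makes the theorem fail.

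**Keywords** Economic equilibrium · Satiation · Countably many consumers · Reflexive Banach space · Approximate fixed point

**Mathematics Subject Classifications (2020)** 49J40 · 91B50 · 46B10

## 1 Introduction

This paper concerns the solvability of

$$0\in\mathcal R(x)+r\,\partial f_0(x),\qquad x\in\mathcal K\setminus\{0\},\quad r\in(0,1], \tag{1}$$

where $-\mathcal R$ is the aggregate demand of a finite or countable set $J$ of consumers. Prices lie in a closed convex cone $\mathcal K\ne\{0\}$ of a reflexive Banach space $X$. Its negative polar $\mathcal K^*$ is assumed to be normal: $\|\tau+\pi\|\ge\rho(\|\tau\|+\|\pi\|)$ on $\mathcal K^*$ for some $\rho>0$.

Consumer $j$ has a dis-utility $f_j^*$, the conjugate of a proper, convex, lower semicontinuous function $f_j$ on $X$, with $\operatorname{Dom}f_j^*\subset\mathcal K^*$. The budget function $\phi_j:\mathcal K\to\mathbb R_+$ is continuous, convex and positively homogeneous. The total budget is $f_0=\sum_j\phi_j$ on $\mathcal K$ and $+\infty$ elsewhere.

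Written out, (1) asks for $x\in\mathcal K\setminus\{0\}$, $r\in(0,1]$, $\pi_j\in\mathcal K^*$ and $\alpha_j\ge0$ such that

$$\left.\begin{aligned}
&\pi_j\in\partial f_j(\alpha_jx),&&j\in J\\
&-\langle x,\pi_j\rangle-\phi_j(x)\in\partial\operatorname{ind}_{\ge0}(\alpha_j),&&j\in J\\
&-\textstyle\sum_j\pi_j\in r\,\partial f_0(x).
\end{aligned}\right\} \tag{2}$$

Here $\mathcal R(x)$ consists of the norm convergent sums $\sum_j\pi_j$ whose terms satisfy the first two lines. The satiation points of consumer $j$ form the set $-\partial f_j(0)$, and we call the consumer *satiable* if this set is nonempty. Our hypotheses are:

- (H₁) $0\in\operatorname{cl}(\operatorname{Dom}f_j^*)$ for each $j$;
- (H₂) $\exists\,\gamma,G>0$: $\gamma\|y\|\le f_0(y)\le G\|y\|$ for all $y\in\mathcal K$;
- (H₃) $\phi_j(y)>0$ for each $j$ and all $y\in\mathcal K\setminus\{0\}$;
- (H₄) each $\partial f_j(0)$ is locally compact and does not contain $0$;
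- (H₅) no choice of $\pi_j\in\partial f_j(0)$, $j\in J$, gives $-\sum_j\pi_j\in\partial f_0(0)$.

For finite $J$ these are equivalent to the hypotheses under which Naniewicz [15, Theorem 6] solved (2), extending [14]. Indeed, the upper bound in (H₂) then follows from continuity. It implies his boundedness condition $(H_8')$ by (5) below. Also, (H₁) gives $f_j^\infty=0$ on $\mathcal K$, so (H₃) is his $(H_9')$.

We ask whether $J$ has to be finite. In the classical spaces the answer depends on the order structure, and it differs between $\ell^2$ and $L^2(0,1)$.

**Theorem 1** *Let $1<p<\infty$, let $\mu\neq0$ be σ-finite, and let $\mathcal K$ be the positive cone of $X=L^p(\mu)$. Problem (2) is solvable for all data with countable $J$ satisfying (H₁)–(H₅) if and only if $\mu$ is purely atomic.*

*If $\mu$ is not purely atomic, there are such data, with exactly one satiable consumer, and $\eta>0$ for which*

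$$\|\pi+r\tau\|\ge\eta\qquad\forall\,x\in\mathcal K\setminus\{0\},\ r\ge0,\ \pi\in\mathcal R(x),\ \tau\in\partial f_0(x). \tag{3}$$

The positive half is part of the next result, whose case (b) contains the theorem of [15].

**Theorem 2** *Assume (H₁)–(H₅). Then (2) is solvable in each of the following cases:*

- *(a) no consumer is satiable, and then $r=1$;*
- *(b) $\sum_j\phi_j$ converges uniformly on bounded subsets of $\mathcal K$;*
- *(c) $\mathcal K$ is the positive cone of $X=\ell^p(\Gamma)$, where $1<p<\infty$ and $\Gamma$ is any set.*

*Without any of (a)–(c), there is an equilibrium with dividends. That is, given $\theta_j>0$ with $\sum_j\theta_j=1$, there is $d\ge0$ such that (2) is solvable with $r=1$ and with $\phi_j(x)+\theta_jd$ replacing $\phi_j(x)$ in the second line.*

For general cones, (a) cannot be relaxed to a smallness condition on the satiable consumers.

**Theorem 3** *For every $\varepsilon>0$ there are $p\in(1,2)$, a cone $\mathcal K\subset\mathbb R\times\ell^p$ with normal polar, and data with countable $J$ satisfying (H₁)–(H₅), for which (2) has no solution. Exactly one consumer is satiable, and this consumer's budget is at most $\varepsilon f_0$ at every price.*

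The obstruction comes from the factor $r$. Along weakly convergent prices, an amount $\kappa$ of wealth can escape to ever more remote consumers. They may spend all of it, while only the fraction $r$ of their supply is delivered. This leaves a defect $(1-r)\kappa$ in the limiting balance (13). Theorem 2 covers situations where the defect vanishes.

Exchange economies with countably many agents are studied in [1, 7, 16, 19]. Wilson [19] obtained equilibria when finitely many agents own a fixed fraction of all resources. Proposition 4 shows that the analogue of his condition is automatic here, although the budgets are nonlinear and their series need not converge uniformly. For measure spaces of agents, the existence theorems of [10, 13] assume a commodity cone with interior, and [2] bounds the marginal rates of substitution. The nonexistence theorem of [18] uses an atomless population and a nonseparable space. Dividends are treated in [4]. We know of no earlier result on (1) for infinite $J$.

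The example for Theorem 1 adapts the construction of Lin and Sternfeld [12], and that for Theorem 3 is modelled on Kakutani's shift [11]. The existence proof uses Bergstrom's income supplement [5], a limit argument in the manner of Bewley [6], and the use of (H₄) found in [15, Proposition 3].

## 2 Preliminaries

Put $P=-\mathcal K^*$ and $U_j(c)=-f_j^*(-c)$. The utility $U_j$ is concave and weakly upper semicontinuous, with domain in $P$. The first two lines of (2) are Kuhn–Tucker conditions. They imply that $c_j=-\pi_j$ maximizes $U_j$ subject to $\langle x,c\rangle\le\phi_j(x)$, and that an insatiable consumer spends the whole budget.

By homogeneity, for $x\in\mathcal K$,

$$\tau\in\partial f_0(x)\iff\langle y,\tau\rangle\le f_0(y)\ \ \forall y\in\mathcal K,\quad\langle x,\tau\rangle=f_0(x). \tag{4}$$

The duality formula for the distance to a cone, together with normality, gives

$$\sup\{\langle y,c\rangle:y\in\mathcal K,\ \|y\|\le1\}=\operatorname{dist}(c,\mathcal K^*)\ge\rho\|c\|,\qquad c\in P. \tag{5}$$

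For $b\in P\setminus\{0\}$, a consumer of *type $b$* has utility $U(ub)=u$ for $u\ge0$, and $-\infty$ elsewhere. This consumer is insatiable. If $\langle x,b\rangle>0$, the demand is $\phi(x)b/\langle x,b\rangle$. A consumer of *type $(b,M)$* has the same utility restricted to $u\le M$, and $Mb$ is the only satiation point. Both types satisfy (H₁) and (H₄). Note also that (H₅) holds as soon as one consumer is insatiable.

Let $R=1+G/\rho$ and $P_R=\{c\in P:\|c\|\le R\}$. For $x\in\mathcal K$ and $I>0$ set

$$V_j(x,I)=\max\{U_j(c):c\in P_R,\ \langle x,c\rangle\le I\}.$$

The maximum is attained by weak compactness and is finite by (H₁).

**Lemma 1** *Assume (H₁), and let $x\in\mathcal K$, $I>0$.*

*(i) Suppose that the nets $x_\nu\in\mathcal K$ and $c_\nu$ converge weakly to $x$ and $c$, that $I_\nu\to I$, and that $c_\nu$ attains $V_j(x_\nu,I_\nu)$. Then $U_j(c)\ge V_j(x,I)$.*

*(ii) If $U_j(c)\ge V_j(x,I)$, $\|c\|<R$ and $\langle x,c\rangle\le I$, then $-c\in\partial f_j(\alpha x)$ for some $\alpha\ge0$ with $\alpha(I-\langle x,c\rangle)=0$.*

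*Proof* (i) A bundle $b\in P_R$ with $\langle x,b\rangle<I$ is eventually affordable, so $U_j(c)\ge U_j(b)$. By (H₁), some such bundle $b_0$ has finite utility. If $\langle x,b\rangle=I$, apply the inequality to $(1-t)b+tb_0$, use concavity, and let $t\downarrow0$.

(ii) The norm constraint is slack, so by concavity $c$ maximizes $U_j$ on the whole budget set. Since $b_0$ is a Slater point, there is a complementary multiplier $\alpha\ge0$ for which $c$ maximizes $U_j-\alpha\langle x,\cdot\rangle$. This means $\alpha x\in\partial f_j^*(-c)$. □

## 3 A Mapping Without Approximate Fixed Points

We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $\ell^2$, and $e_k$ for its unit vectors. The $\ell^1$ and $\ell^\infty$ norms are $|\cdot|_1$ and $|\cdot|_\infty$. As in [12], consider

$$\mathcal F=\bigcup_{k\ge1}\operatorname{conv}\{0,e_k,e_{k+1}\}.$$

**Proposition 1** *There is a uniformly continuous $\Phi:\mathcal F\to\mathcal F$ such that, for all $v\in\mathcal F$:*

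*(i) $|\Phi(v)-v|_1\ge1/10$;*

*(ii) if $k\ge2$ and $\Phi_k(v)>0$, then $v_i\ge1/10$ for some $i$ with $|i-k|\le3$.*

*Proof* For $s\ge1$ let $e(s)=\sum_k(1-|s-k|)^+e_k$. Each nonzero $v\in\mathcal F$ is uniquely of the form $te(s)$, where $t=|v|_1\in(0,1]$. Define $\Phi(0)=e_1$ and $\Phi(te(s))=a\,e(s')$, where

$$a=\min\{1,\max\{|10t-2|,\,3-s\}\},\qquad \lambda=\min\{2,\max\{-2,\,40t-14\}\},$$

$$s'=1\ \text{ if }t\le\tfrac15,\qquad s'=\max\{1,s+\lambda\}\ \text{ if }t>\tfrac15 .$$

The two formulas agree at $t=1/5$. There $a=0$ if $s\ge3$, and both give $s'=1$ if $s\le3$. Hence $\Phi$ is Lipschitz as a function of $(t,s)$, and it equals $e_1$ for $t\le1/10$. On $\{t\ge1/20\}$ the pair $(t,s)$ is a uniformly continuous function of $v$, because $|e(s_1)-e(s_2)|_1\ge\min\{1,|s_1-s_2|\}$. Thus $\Phi$ is uniformly continuous.

For (i) there are three cases.

- If $t\ge2/5$, then $s'=s+2$, so $v$ and $\Phi(v)$ have disjoint supports.
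- If $t<2/5$ and $a=1$, their $\ell^1$ norms differ by more than $3/5$.
- If $a<1$, then $1/10<t<3/10$ and $s>2$. So $s'$ equals $1$ or $s-2$, and the supports are again disjoint.

For (ii), the assumption forces $t>1/5$ and $|s-k|<3$. A largest coordinate $v_i$ of $v$ satisfies $v_i\ge t/2$ and $|i-s|\le1/2$. □

Since budgets must be convex, we need a version of $\Phi$ whose coordinates are differences of summable convex functions. Let $Q=\{y\in\ell^2:|y|_\infty\le1\}$.

**Proposition 2** *There are continuous convex functions $g_k^\pm:Q\to\mathbb R_+$ and constants $C,\delta>0$ such that $F=(g_k^+-g_k^-)_{k\ge1}$ satisfies, for all $y\in Q$,*

$$|F(y)|_1\le1,\qquad|F(y)-y|\ge\delta,\qquad\sum_k\big(g_k^+(y)+g_k^-(y)\big)\le C(1+|y|^2). \tag{6}$$

*Proof* Choose $N\ge1$ such that $|v-v'|^2\le1/N$ implies $|\Phi(v)-\Phi(v')|\le1/40$. Consider Asplund's function [3] of $\mathcal F$ and its perturbations,

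$$A(y)=\sup_{v\in\mathcal F}\{2(v,y)-|v|^2\},\qquad A_k(y)=\sup_{v\in\mathcal F}\{2(v,y)-|v|^2-\Phi_k(v)/N\}.$$

They are convex and $2$-Lipschitz, and $0\le A\le2$ on $Q$. Put

$$F_k(y)=N\big(A(y)-A_k(y)\big)=\inf_{v\in\mathcal F}\{\Phi_k(v)+N|y-v|^2\}-N\operatorname{dist}(y,\mathcal F)^2 .$$

The maximum of $2(v,y)-|v|^2$ over the $k$-th triangle of $\mathcal F$ is nonnegative and tends to $0$. Hence $y$ has a nearest point $v^*\in\mathcal F$, and

$$0\le F_k(y)\le\Phi_k(v^*),\qquad k\ge1. \tag{7}$$

It follows that $F(y)\in\mathcal F$. Two values of $F$ differ in at most four coordinates, so $F$ is $8N$-Lipschitz.

For $v\in\mathcal F$ the choice of $N$ gives $F_k(v)\ge\Phi_k(v)-1/40$. With (7) this yields $|F(v)-\Phi(v)|_1\le1/20$. Therefore $|F(v)-v|_1\ge1/20$, and so $|F(v)-v|\ge1/40$. For arbitrary $y\in Q$ take $v=F(y)$ to obtain

$$\tfrac1{40}\le|F(v)-F(y)|\le8N|F(y)-y| .$$

Thus $\delta=1/(320N)$ will do.

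Let $l_1=1$ and $l_k(y)=\max_{|i-k|\le3}y_i$ for $k\ge2$. Lowering a coordinate towards $0$ does not leave $\mathcal F$, so $v_i^*\le y_i^+$. By (7) and Proposition 1(ii), $F_k(y)=0$ unless $l_k(y)\ge1/10$. Set

$$u_k=NA+1+20(2N+1)\big(l_k-\tfrac1{10}\big),\qquad g_k^+=\max\{u_k,0\},\qquad g_k^-=\max\{u_k-F_k,0\}.$$

Both $u_k$ and $u_k-F_k$ are convex. Where $l_k\ge1/10$ we have $u_k\ge1\ge F_k$, and elsewhere $F_k=0$. So $g_k^+-g_k^-=F_k$ on $Q$.

Finally, $g_k^\pm\le19(2N+1)$, and both functions vanish where $l_k\le1/20$. At most $1+2800|y|^2$ indices have $l_k(y)>1/20$, which gives the last bound in (6). □

## 4 Nonexistence in $L^p$

**Proposition 3** *In the setting of Theorem 1, let $\mu$ be not purely atomic. Then (3) holds for some $\eta>0$ and some data satisfying (H₁)–(H₅) with exactly one satiable consumer.*

*Proof* A change of density is a lattice isometry, so we may take $\mu$ to be a probability. Choose a set $\Omega_0$ of positive measure without atoms. Let $\zeta_1,\zeta_2,\dots$ vanish off $\Omega_0$ and be independent symmetric signs for the normalized measure on $\Omega_0$. For $x\in\mathcal K\setminus\{0\}$ put

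$$w=\int x\,d\mu>0,\qquad\xi_k=\int x\zeta_k\,d\mu,\qquad y=\xi/w .$$

Let $q=p/(p-1)$. Khintchine's inequality states that $\|\sum t_k\zeta_k\|_{2q}\le C_q|t|$. So $x\mapsto\xi$ is a bounded linear map into $\ell^2$, and $y\in Q$. With $u=\sum\xi_k\zeta_k$, the Cauchy–Schwarz and Hölder inequalities give

$$|\xi|^4=\Big(\int xu\,d\mu\Big)^2\le w\int xu^2\,d\mu\le C_q^2\,w\,\|x\|\,|\xi|^2 .$$

Consequently

$$w|y|^2\le C_q^2\|x\| . \tag{8}$$

*The data.* Let $M\ge9$ be a constant to be fixed later. For each $k\ge1$ and each sign there is a consumer of type $\mathbf 1\pm\zeta_k/M$, with budget

$$\phi_k^\pm(x)=w\big(g_k^\pm(y)+2^{-k}\big).$$

There is one further consumer, of type $(\mathbf 1,M)$, with budget

$$w\big(M^3+\tfrac12M|y|^2\big)+\|x\| .$$

All budgets are set to $0$ at $x=0$. The perspective $(w,\xi)\mapsto wg(\xi/w)$ of a convex function $g$ is convex and positively homogeneous, so the budgets are too. They are positive and continuous away from $0$. With $S(y)=2+\sum_k(g_k^+(y)+g_k^-(y))$,

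$$f_0(x)=w\big(M^3+\tfrac12M|y|^2+S(y)\big)+\|x\| .$$

By (6) and (8), (H₂) holds with $\gamma=1$. This also gives continuity of the budgets at $0$. Hence (H₁)–(H₅) are satisfied.

*The demand.* Both $\mathcal R$ and $\partial f_0$ are invariant under positive scaling of $x$, so let $w=1$. Write $S=S(y)$ and $v=F(y)$. The satiable consumer buys $M\mathbf 1$. The aggregate demand is therefore

$$c=c_0\mathbf 1+\frac1M\sum_k\beta_k\zeta_k,\qquad\beta_k=\frac{\phi_k^+(x)}{1+y_k/M}-\frac{\phi_k^-(x)}{1-y_k/M},$$

for some number $c_0$. Since $|y_k|\le1$,

$$\langle x,c\rangle=M+S,\qquad|\beta-v|_1\le2S/M .$$

*A test price.* Let $z=\mu(\Omega_0)^{-1}(\mathbf 1_{\Omega_0}+\sum_kv_k\zeta_k)$. Since $|v|_1\le1$, we have $z\in\mathcal K$ and $\|z\|\le2/\mu(\Omega_0)$. Moreover $\int z\,d\mu=1$ and $\int z\zeta_k\,d\mu=v_k$. Using $|v-y|_\infty\le2$, we get

$$\langle z,c\rangle=M+S+\frac{(v-y,\beta)}M\ge M+S+\frac1M\Big((v-y,v)-\frac{4S}M\Big).$$

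Also $f_0(z)=M(M^2+t)$ and $f_0(x)\ge M(M^2+s)$, where

$$t=\tfrac12|v|^2+O(1/M),\qquad s=\tfrac12|y|^2 .$$

Here and below the constants in $O(\cdot)$ do not depend on $x$ or $M$. For large $M$ we have $0\le t\le1$. Combining the estimates,

$$\frac{\langle z,c\rangle}{f_0(z)}-\frac{\langle x,c\rangle}{f_0(x)}\ge\frac{E}{M^2(M^2+t)}, \tag{9}$$

where

$$E=(v-y,v)-\frac{4S}M+\Big(1+\frac SM\Big)\frac{s-t}{1+s/M^2}.$$

*Case 1: $s\ge10$.* The last fraction increases with $s$, so it is at least $9/(1+10/M^2)\ge8$. As $(v-y,v)\ge-1$, we get $E\ge7$.

*Case 2: $s<10$.* Now $S=O(1)$ by (6), so

$$E=(v-y,v)+\tfrac12|y|^2-\tfrac12|v|^2+O(1/M)=\tfrac12|v-y|^2+O(1/M).$$

By (6), $E\ge\delta^2/4$ once $M$ is large.

Fix such an $M$. The left side of (9) is then at least $2\eta$, for some $\eta>0$ independent of $x$. If $r\ge0$ and $\tau\in\partial f_0(x)$, then (4) gives

$$\frac{\langle z,r\tau\rangle}{f_0(z)}\le r=\frac{\langle x,r\tau\rangle}{f_0(x)}.$$

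Since $f_0\ge\|\cdot\|$, it follows that

$$2\eta\le\Big\langle\frac z{f_0(z)}-\frac x{f_0(x)},\,c-r\tau\Big\rangle\le2\|c-r\tau\| .$$

This is (3). □

## 5 Case of a Small Satiable Consumer

*Proof of Theorem 3* Take $L\ge2/\varepsilon$ and $p=(L+5)/(L+4)$, and let

$$\mathcal K=\{(w,y)\in\mathbb R\times\ell^p:\ y\ge0,\ \|y\|_p\le w\}.$$

Every $x\in X$ is $x'-x''$ with $x',x''\in\mathcal K$ and $\|x'\|\le C\|x\|$. For $c,c'\in P$ we have $\langle x,c\rangle\le\langle x',c+c'\rangle$, whence $\|c\|\le C\|c+c'\|$. So $\mathcal K^*$ is normal.

The first three consumers are:

| Type | Budget |
|---|---|
| $((1,0),1)$, satiable | $2w$ |
| $(1,e_1)$ | $L(w+y_1)$ |
| $(1,0)$ | $w+L(p-1)y_1$ |

For each $k\ge1$ there is a further consumer with budget $2^{-k}w+y_k^p/w^{p-1}$, taken to be $0$ at the origin. This consumer's utility is

$$U_k(a,be_{k+1})=\min\{a,\ 2^{-k}+\delta_kb\},\qquad a,b\ge0,\qquad\delta_k=2^{-k!},$$

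and $-\infty$ elsewhere. These consumers are insatiable. The total budget is

$$f_0(w,y)=(L+4)w+Lp\,y_1+\|y\|_p^p/w^{p-1}.$$

Thus (H₁)–(H₅) hold, and $2w\le\varepsilon f_0$.

Suppose that (2) has a solution, scaled so that $x=(1,y)$. The satiable consumer leaves one unit unspent and the others spend everything. By (4), $r=1-1/f_0(x)$, so

$$rp<1\iff f_0(x)<L+5. \tag{10}$$

Let $D_k$ be the aggregate demand for the good $e_k$. Then $D_1=L$. Maximizing $U_k$ gives

$$D_{k+1}\ge\frac{y_k^p}{\delta_k+y_{k+1}},\qquad\text{with equality if }y_{k+1}>0 .$$

Put $s_1=rp(L+y_1^{p-1})$ and $s_k=rp\,y_k^{p-1}$ for $k\ge2$. By the last line of (2), $y$ maximizes $\sum_kD_kz_k-rf_0(1,z)$ over $z\ge0$, $\|z\|_p\le1$. Varying one coordinate shows that

$$y_k>0\ \Rightarrow\ D_k\ge s_k,\qquad\qquad\|y\|_p<1\ \Rightarrow\ D_k\le s_k\ \ \forall k .$$

If $y_k=0<y_{k+1}$, then $D_{k+1}=0<s_{k+1}$, which is impossible. Hence $y_1=0$ would force $y=0$, and then $L\le rpL$. This contradicts (10), because $f_0(1,0)=L+4$.

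So $y_1>0$, and $L\ge s_1>rpL$. Thus $rp<1$, and (10) gives $\|y\|_p<1$. The inequalities $D_{k+1}\le s_{k+1}$ now yield

$$y_k^p\le y_{k+1}^{p-1}(\delta_k+y_{k+1}),\qquad k\ge1 .$$

This has two consequences. First, $y_k\le y_{k+1}+\delta_k$, and since $y_k\to0$ we get $y_k\le\sum_{i\ge k}\delta_i\le2\delta_k$. Second, $y_k^p\le2y_{k+1}^{p-1}$, which means $y_{k+1}/2\ge(y_k/2)^{L+5}$. Together they give

$$2^{-k!}\ge(y_1/2)^{(L+5)^{k-1}}\qquad\forall k\ge1 .$$

This is false for large $k$. □

## 6 Coercivity of Finite Subfamilies

From now on $J$ is $\mathbb N$ or an initial segment of it, and $T_n=\sum_{j>n}\phi_j$. Among (H₁)–(H₅), this section uses only (H₂).

Let $(z_\nu)$ be a bounded family in $\mathcal K$ that tends weakly to $0$ along an ultrafilter. Limits in $\nu$ are taken along this ultrafilter. Define

$$h(y)=\lim_{n\to\infty}\lim_\nu T_n(y+z_\nu),\qquad y\in\mathcal K .$$

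**Lemma 2** *Assume (H₂).*

*(i) The function $h$ is convex, and $h(y+y')\le h(y)$ for $y,y'\in\mathcal K$.*

*(ii) We have $\lim_\nu f_0(y+z_\nu)\ge f_0(y)+h(y)$, with equality if $\phi_j(z_\nu)\to0$ for each $j$.*

*(iii) If $h(y)\ge2\delta-C\|y\|$ on $\mathcal K$ for some $\delta,C>0$, then*

$$\lim_{\nu_1}\cdots\lim_{\nu_k}f_0(z_{\nu_1}+\dots+z_{\nu_k})\ge k\delta\qquad\forall k\ge1 .$$

*Proof* Part (i) holds because $T_n$ is sublinear and $T_n(y')\to0$.

Weak lower semicontinuity and subadditivity give

$$\phi_j(y)\le\lim_\nu\phi_j(y+z_\nu)\le\phi_j(y)+\lim_\nu\phi_j(z_\nu).$$

Write $f_0=\sum_{j\le n}\phi_j+T_n$ and let $n\to\infty$ to obtain (ii).

In (iii) the convex set $\{h<\delta\}$ lies outside a ball around $0$. So some $\omega\in X^*$ is at least $1$ on this set. The indices with $\langle z_\nu,\omega\rangle<1/k$ form a member of the ultrafilter. At any sum of fewer than $k$ such vectors, $h\ge\delta$. By (ii), each of the $k$ limits, starting with the innermost, contributes at least $\delta$. □

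**Proposition 4** *Under (H₂) there are $n$ and $\gamma'>0$ such that $\sum_{j\le n}\phi_j\ge\gamma'f_0$ on $\mathcal K$.*

*Proof* Otherwise there are unit vectors $z_n\in\mathcal K$ with $\sum_{j\le n}\phi_j(z_n)\to0$. Every $\phi_j$ vanishes at each weak cluster point of $(z_n)$. By (H₂) and reflexivity, $z_n\rightharpoonup0$. Define $h$ using a free ultrafilter on $\mathbb N$. Equality holds in Lemma 2(ii), so

$$h(y)\ge\gamma-(\gamma+G)\|y\| .$$

Fix $y\in\mathcal K$ and write $v=z_{n_1}+\dots+z_{n_k}$. By Lemma 2(iii), the iterated limit of $f_0(v)$ is at least $k\gamma/2$. By (i) and (ii), that of $f_0(y+v)$ is at most $f_0(y)+kh(y)$. On the other hand, (H₂) gives

$$f_0(y+v)\ge(\gamma/G)f_0(v)-\gamma\|y\| .$$

Dividing by $k$ and letting $k\to\infty$, we get $h(y)\ge\gamma^2/(2G)=:2\sigma$ for every $y\in\mathcal K$. By homogeneity,

$$\lim_nf_0(y+sz_n)\ge f_0(y)+2\sigma s,\qquad y\in\mathcal K,\ s>0 .$$

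We can now choose $n_1<n_2<\cdots$ inductively so that

$$f_0\Big(\sum_{i\le k}s_iz_{n_i}\Big)\ge\sigma\sum_{i\le k}s_i\qquad\text{whenever }s_i\in2^{-i}\mathbb Z\cap[0,1].$$

Indeed, each step imposes finitely many conditions, and each holds on a member of the ultrafilter.

Let $u$ be a convex combination of vectors $z_{n_i}$ with $i>k$. Rounding its coefficients down to these grids changes them by at most $2^{-k}$ in total. Hence

$$G(\|u\|+2^{-k})\ge\sigma(1-2^{-k}).$$

For large $k$ all such $u$ are therefore bounded away from $0$. By Mazur's theorem this contradicts $z_{n_i}\rightharpoonup0$. □

**Remark 1** Proposition 4 fails without reflexivity, as $\phi_j(y)=y_j$ on $\ell^1_+$ shows. It also fails if the upper bound in (H₂) is replaced by finiteness of $f_0$. To see this, take $\phi_j(y)=y_j^2/(y,\omega)$ on $\ell^2_+$, with $\omega\in\ell^2$ strictly positive.

## 7 Existence Results

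Assume (H₁)–(H₅), and fix $\theta_j>0$ with $\sum_j\theta_j=1$. A parameter $\chi\in\{0,1\}$ lets us treat both equilibrium notions at once. The value $\chi=1$ leads to dividends, and $\chi=0$ leads to (2).

**Proposition 5** *Let $\mathcal K_Y$ be the convex cone generated by a finite nonempty set $Y\subset\mathcal K$. There are $x\in\mathcal K_Y$, $r\in[0,1]$ and $c_j\in P_R$, with $d:=1-f_0(x)\ge0$, such that*

$$\sum_j\langle y,c_j\rangle\le rf_0(y)\quad\forall y\in\mathcal K_Y,\qquad\sum_j\langle x,c_j\rangle=rf_0(x). \tag{11}$$

*For $j\le|Y|$ the bundle $c_j$ attains $V_j(x,\phi_j(x)+\theta_jd)$, and $c_j=0$ for $j>|Y|$. Moreover, $r=1$ if $\chi=1$, and $rd=0$ if $\chi=0$.*

*Proof* A finite, convex, lower semicontinuous function on a polyhedral set is continuous there [17, Theorem 10.2]. So $f_0$ is continuous on $\mathcal K_Y$, and $D=\{y\in\mathcal K_Y:f_0(y)\le1\}$ is compact and convex. The incomes $\phi_j+\theta_j(1-f_0)$ are continuous and positive on $D$, and their sum over $J$ is $1$.

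Give $P_R$ the weak topology. To $x\in D$ and $(c_j)_{j\le|Y|}$, with $c=\sum_jc_j$, assign the product of the following sets:

- the maximizers of $\langle\cdot,c\rangle-\chi f_0$ on $D$;
- for each $j\le|Y|$, the bundles attaining $V_j$ at the price $x$ and the income above.

The values are nonempty and convex. The graph is closed, by Lemma 1(i) and the joint continuity of the pairing on $D\times P_R$. The Kakutani–Fan–Glicksberg theorem [9] gives a fixed point, at which $\langle x,c\rangle\le1$.

Let $\chi=1$. A positive maximum would force $f_0(x)=1$ by homogeneity, and then $\langle x,c\rangle>1$. So the maximum is $0$, which is (11) with $r=1$.

Let $\chi=0$ and put $r=\langle x,c\rangle$. Then $\langle\cdot,c\rangle\le rf_0$ on $\mathcal K_Y$, and $f_0(x)=1$ if $r>0$. This gives (11) and $rd=0$. □

*Proof of Theorem 2* Take $\chi=0$ for (b) and (c), and $\chi=1$ for (a) and for dividends. Mark the objects of Proposition 5 with a superscript $Y$.

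Fix an ultrafilter on the finite nonempty subsets of $\mathcal K$ containing every family $\{Y:Y\supset Y_0\}$. All the objects are bounded, so along it

$$x^Y\rightharpoonup x,\quad c_j^Y\rightharpoonup c_j,\quad r^Y\to r,\quad d^Y\to d,\quad\phi_j(x^Y)\to\hat\phi_j,\quad\langle x^Y,c_j^Y\rangle\to m_j .$$

Put $I_j=\hat\phi_j+\theta_jd$. Then $\hat\phi_j\ge\phi_j(x)$ and $m_j\le I_j$. By Lemma 1(i), $U_j(c_j)\ge V_j(x,I_j)$ whenever $I_j>0$.

*Step 1: feasibility.* The terms in (11) are nonnegative, so

$$\sum_j\langle y,c_j\rangle\le rf_0(y)\qquad\forall y\in\mathcal K. \tag{12}$$

By (5), every finite sum of distinct terms $c_j$ has norm at most $rG/\rho<R$. In a space containing no copy of $c_0$, such a series converges unconditionally in norm [8, Chapter V]. This applies to the reflexive space $X^*$.

*Step 2: $r>0$.* Proposition 4 gives $\sum_{j\le n}\hat\phi_j\ge\gamma'(1-d)$. Hence $I_j>0$ for some $j$. If $r=0$, then $c_j=0$, and Lemma 1(ii) yields $0\in\partial f_j(0)$. This is excluded by (H₄).

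*Step 3: $\langle x,c_j\rangle\ge m_j$ for every $j$.* This is clear if $\langle x,c_j\rangle\ge I_j$. Otherwise $I_j>0$, and $c_j$ is a satiation point by Lemma 1(ii). It is eventually affordable at $x^Y$, so $c_j^Y$ is eventually a satiation point too.

The satiation set is closed, convex and locally compact, so its intersection with $P_R$ is norm compact. Thus $c_j^Y\to c_j$ in norm, and $m_j=\langle x,c_j\rangle$.

*Step 4: the balance.* The equality in (11) and the budget constraints of the consumers $j>n$ give

$$\sum_{j\le n}\big(\langle x^Y,c_j^Y\rangle-r^Y\phi_j(x^Y)\big)\ge-(1-r^Y)T_n(x^Y)-\sum_{j>n}\theta_j .$$

With $\kappa=\lim_{n\to\infty}\lim_YT_n(x^Y)$, we obtain

$$\sum_jm_j\ge r\sum_j\hat\phi_j-(1-r)\kappa. \tag{13}$$

*Step 5: $(1-r)\kappa=0$.* If $\chi=1$, then $r=1$. In case (b), $\kappa=0$.

In case (c) put $z^Y=(x^Y-x)^+$. This family is bounded and tends to $0$ coordinatewise, hence weakly. Let $h$ be its function from Section 6, and fix $y\in\mathcal K$. Eventually $y\in Y$ and $r^Y>0$, so (11) gives $f_0(x^Y+y)\ge f_0(x^Y)$. Subadditivity of $\sum_{j\le n}\phi_j$ and of $T_n$ then yields

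$$T_n(x^Y)-G\|y\|\le T_n(x^Y+y)\le T_n(z^Y+y)+T_n(x^Y\wedge x).$$

For any finite $\Gamma_0\subset\Gamma$, the last term is at most

$$\sum_{i\in\Gamma_0}x_iT_n(e_i)+G\|x\mathbf 1_{\Gamma\setminus\Gamma_0}\| .$$

So it tends to $0$ as $n\to\infty$, uniformly in $Y$. Therefore $h(y)\ge\kappa-G\|y\|$.

If $\kappa>0$, Lemma 2(iii) bounds the iterated limit of $f_0(z^{Y_1}+\dots+z^{Y_k})$ from below by $k\kappa/2$. But in $\ell^p(\Gamma)$,

$$\lim_Y\|y+z^Y\|^p=\|y\|^p+\lim_Y\|z^Y\|^p,$$

so by (H₂) that iterated limit is $O(k^{1/p})$. Hence $\kappa=0$.

*Step 6: conclusion.* By (12), Step 3 and (13),

$$rf_0(x)\ge\sum_j\langle x,c_j\rangle\ge\sum_jm_j\ge r\sum_j\hat\phi_j\ge rf_0(x).$$

Equality holds throughout. By (4), $\sum_jc_j\in r\partial f_0(x)$. Moreover, for every $j$,

$$\langle x,c_j\rangle=m_j\le I_j=\phi_j(x)+\theta_jd .$$

Some $I_j$ is positive, so $x\ne0$ or $d>0$. By (H₃), all $I_j$ are then positive. Lemma 1(ii) supplies the multipliers $\alpha_j$ for $\pi_j=-c_j$.

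If $x=0$, then $\pi_j\in\partial f_j(0)$ for all $j$, and $-\sum_j\pi_j\in\partial f_0(0)$ by (12). This contradicts (H₅), so $x\ne0$.

For $\chi=0$, Step 2 and $rd=0$ give $d=0$, which proves (b) and (c). For $\chi=1$ we have an equilibrium with dividends. If in addition nobody is satiable, all incomes are spent. Then $f_0(x)=f_0(x)+d$, so $d=0$, which proves (a). □

*Proof of Theorem 1* If $\mu$ is purely atomic, $L^p(\mu)$ is lattice isometric to some $\ell^p(\Gamma)$, and Theorem 2(c) applies. Otherwise Proposition 3 gives (3), which excludes any solution of (2). □

**Remark 2** For a pure exchange economy, $\phi_j=\langle\cdot,\omega_j\rangle$ with $\omega_j\in P$. The argument of Step 1 shows that $\sum_j\omega_j$ converges in norm under (H₂), so case (b) applies. Every counterexample must therefore have nonlinear budgets.

**Remark 3** The satiable consumer of Section 4 is very rich, and the cone of Section 5 is not a lattice cone. We do not know whether an arbitrarily small satiable share can destroy solvability on the positive cone of $L^p(0,1)$.
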